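# THE NUMBER OF PENALTY UPDATES IN NIKAIDO–ISODA-BASED PATH-FOLLOWING: SHARP BOUNDS FOR STRONGLY MONOTONE AND FOR FINITE-DIMENSIONAL GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The path-following method of [M. Hintermüller, T. Surowiec, and A. Kämmler, *SIAM J. Optim.*, 25 (2015), pp. 1826–1856] raises a penalty parameter so that each equilibrium has Nikaido–Isoda gap at most $\delta$ in the next penalized game. The number of updates needed to reach a parameter $\Gamma$ is studied for $N$ players, controls in Hilbert spaces, Moreau–Yosida penalties, and exactly solved subproblems. For $\mu$-strongly monotone, $L$-Lipschitz games, a new explicit update rule is shown to be worst-case optimal among all schedules that respect the tolerance, up to a factor depending on $L/\mu$. For small $\delta$, it reduces the dependence on $N/\delta$ from linear to a square root. For fixed $\delta$, the worst-case count is asymptotic to $\varkappa\log\Gamma/\log\log\Gamma$ with $\varkappa=\pi/(2\arcsin(\mu/L))$. The lower bound comes from state-constrained Poisson games that depend on $\Gamma$, and fixed games approach the same constant. For games with $d\ge2$ scalar control variables and no monotonicity, the sharp constant along the worst selection of equilibria is $\varkappa=(d+1)/2$.

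**Key words.** generalized Nash equilibrium problem, Nikaido–Isoda function, Moreau–Yosida regularization, path-following, state constraints, lower complexity bounds

**AMS subject classifications.** 49M, 65K, 90C, 91A

## 1. Introduction.

When several agents steer one system under a common state constraint, their interaction is a generalized Nash equilibrium problem (GNEP). The multiplier of such a constraint is often only a measure. One therefore penalizes the constraint and solves a sequence of ordinary Nash problems with increasing penalty parameter $\gamma$, each started from the solution of the previous one. For a single objective, the increase of $\gamma$ can be steered by the optimal value function [8, 9]. A game has no such function.

Hintermüller, Surowiec, and Kämmler [10] use the Nikaido–Isoda gap $V$ instead. If $u^\gamma$ is a penalized equilibrium and $b(u^\gamma)$ is the value of the penalty, the proof of their Theorem 4.5 gives $V(u^\gamma,\gamma+\eta)\le N\eta\,b(u^\gamma)$. They accordingly take the step $\eta=\delta/(Nb(u^\gamma))$. We ask how many updates this rule needs, and how many could be saved by any other rule that keeps the gap below $\delta$.

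Later work on this problem class includes augmented Lagrangian methods [11, 14] and games under uncertainty [7]. The growth of inner active set iterations is studied in [13]. Closest to our question is [9], where algebraic decay of the constraint violation is derived for one objective from a Slater point and regularity of the state. We know of no earlier upper or lower bound on the number of Nikaido–Isoda updates.

We first show that $V(u^\gamma,\gamma+\eta)\le Nb(u^\gamma)\eta^2/(\gamma+\eta)$ for Moreau–Yosida penalties, and that equality can occur. This gives a new rule at no extra cost. Suppose next that the game is $\mu$-strongly monotone and $L$-Lipschitz. Put $s=\frac2\pi\arcsin(\mu/L)$ and $\ell=\log(\Gamma/\gamma_0)\geq1$, and let $E$ measure the cost of feasibility as in Assumption 3.2. For $\delta\le NE\ell^{-s}$, the worst-case numbers of updates of the old and the new rule are

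$$\frac{NE}{\delta}\,\ell^{1-s}\qquad\text{and}\qquad\sqrt{\frac{NE}{\delta}}\;\ell^{1-s/2},$$

up to factors depending only on $L/\mu$. No schedule improves on the second order, even with knowledge of the entire path. For fixed $\delta$ and $\ell\to\infty$, both rules need $(1+o(1))\ell/(s\log\ell)$ updates in the worst case, and no schedule has a smaller leading constant. Without monotonicity, but with $d\ge2$ scalar control variables, $1/s$ is replaced by $(d+1)/2$. The worst case then also ranges over the selection of equilibria.

These results count outer updates only. They concern exact solves and warm starts from the preceding equilibrium, without a predictor. The upper bounds need no Slater point, and those for strongly monotone games depend on the state equation only through $\mu$, $L$, and $E$. A fixed elliptic problem with a Slater point may eventually be traversed faster; see Remark 4.7.

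Several ideas are adapted from elsewhere. Lemma 3.3 is a weighted relative of Asplund's link between angles and cyclic monotonicity [2]. For linear Galerkin problems, a sublinear estimate akin to Lemma 3.4 is due to Feischl [6]. The vectors in section 4.1 come from the spectral representation of fractional Brownian motion. In section 4.2, frequencies are folded into finitely many coordinates as in Assouad's embedding [3], and one coordinate is added as for vertical curves in the Heisenberg group; cf. [1]. Sections 3.3 and 4.3 draw on cap packings [4, 5] and on the spherical example for Kelley's method in [12].

Section 2 contains the setting and a class of examples. The upper bounds are derived in section 3 and the lower bounds in section 4.

## 2. Preliminary results.

### 2.1. General problem setting.

Player $i\in\{1,\dots,N\}$ minimizes $\mathcal J_i(u_i,u_{-i})$ over $u_i\in U^i_{\rm ad}$ subject to $Su\in K$. This is the reduced form of the problem in [10].

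*Assumption* 2.1.

1. $U=\prod_iU_i$ and $H$ are real Hilbert spaces, and $U_{\rm ad}=\prod_iU^i_{\rm ad}$ is bounded, closed, and convex.
2. $\mathcal J_i$ is convex and Gâteaux differentiable in $u_i$, and $F:=(\nabla_{u_i}\mathcal J_i)_i$ is bounded on $U_{\rm ad}$.
3. $S\in\mathcal L(U,H)$, and $K\subset H$ is closed and convex. Some $\bar u\in U_{\rm ad}$ is *feasible*, i.e., $S\bar u\in K$.
4. With $b(u):=\frac12\operatorname{dist}(Su,K)^2$, the game on $U_{\rm ad}$ with objectives $\mathcal J_i^\gamma:=\mathcal J_i+\gamma b$ has a Nash equilibrium for every $\gamma>0$.

As in [10, Definition 4.2], a *path* is any selection $\gamma\mapsto u^\gamma$ of these equilibria. They are characterized by

$$(F(u^\gamma)+\gamma\nabla b(u^\gamma),v-u^\gamma)\ge0\quad\forall v\in U_{\rm ad}.\tag{1}$$

Since $b$ is convex, it follows that

$$(F(u^\gamma),v-u^\gamma)\ge\gamma\,(b(u^\gamma)-b(v))\quad\forall v\in U_{\rm ad}.\tag{2}$$

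Taking $v=\bar u$ shows that $h(\gamma):=\gamma b(u^\gamma)$ is bounded. The Nikaido–Isoda gap is

$$V(u,\gamma):=\sum_{i=1}^N\Big[\mathcal J_i^\gamma(u)-\inf_{v_i\in U^i_{\rm ad}}\mathcal J_i^\gamma(v_i,u_{-i})\Big].$$

**Definition 2.2.** *Fix a path, a tolerance $\delta>0$, and $0<\gamma_0<\Gamma$. A schedule $\gamma_0<\dots<\gamma_n$ is* admissible *if $\gamma_n\ge\Gamma$ and $V(u^{\gamma_k},\gamma_{k+1})\le\delta$ for all $k<n$. The least such $n$ is denoted by $n_*$.*

The tolerance is called $\pi_{path}$ in [10]. Throughout, $\ell:=\log(\Gamma/\gamma_0)$, and $c,C$ are positive constants that may change from line to line.

### 2.2. Examples.

All lower bounds use games of the following kind.

*Example* 2.3. Let the $U_i$ be Euclidean spaces, let the $U^i_{\rm ad}$ be boxes, and let

$$\mathcal J_i(u)=\tfrac\alpha2|u_i|^2+(f_i(u_{-i}),u_i),\qquad b(u)=\tfrac12\sum_j\lambda_j\,g_j(u)_+^2 .$$

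Here $\alpha>0$, the $f_i$ are affine, and $0<\lambda_j\le Ce^{-j}$. The finitely or countably many constraint functions $g_j$ are affine with uniformly bounded coefficients. Thus $F_i(u)=\alpha u_i+f_i(u_{-i})$, and $H$ is a weighted sequence space.

**Lemma 2.4** (realization by a Poisson equation). *Every game in Example 2.3 has the same $F$, $b$, and $V$ on $U_{\rm ad}$ as a game with*

$$-y''=Bu\ \text{ in }(0,1),\qquad y(0)=y(1)=0,\qquad y\le\psi,$$

*objectives $\frac12\|K^iy-y_d^i\|_{L^2}^2+\frac\alpha4|u_i|^2$, and penalty $\frac12\|(y-\psi)_+\|_{L^2}^2$. The functions $\psi$ and $Bu$ are smooth, and the $K^i$ are bounded operators of finite rank.*

*Proof.* Choose disjoint intervals of length $cj^{-2}$ in $(\frac14,\frac12)$. On the $j$th interval, place a rescaled copy $\phi_j\ge0$ of a fixed smooth bump, with $\|\phi_j\|_{L^2}^2=\lambda_j$. Let $T:U\to C_c^\infty(\frac34,1)$ be linear and injective. Let $\psi_0\ge0$ be smooth, vanish exactly on $[\frac14,\frac12]$, and exceed $Tu$ on $[\frac34,1]$ for all $u\in U_{\rm ad}$. Set

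$$Su=\sum_j(g_j(u)-g_j(0))\phi_j+Tu,\qquad\psi=\psi_0-\sum_jg_j(0)\phi_j,\qquad Bu=-(Su)''.$$

The series converge in $C^\infty$, and $(Su-\psi)_+=\sum_jg_j(u)_+\phi_j$ on $U_{\rm ad}$. Moreover,

$$\mathcal J_i(u)+\tfrac1\alpha|f_i(u_{-i})|^2=\tfrac1\alpha\big|\tfrac\alpha2u_i+f_i(u_{-i})\big|^2+\tfrac\alpha4|u_i|^2 .$$

The added term affects neither $F$ nor $V$. The first term on the right has tracking form, because $u$ is a bounded linear function of the restriction of $Su$ to $(\frac34,1)$. ∎

*Remark* 2.5. Call a game in Example 2.3 *strictly feasible* if $\sup_jg_j(u)<0$ for some $u\in U_{\rm ad}$. With the trivial state equation $y=u$, the objectives of Lemma 2.4, and the penalty $b$, such a game satisfies Assumptions 2.1 and 4.1 and the Slater condition of [10].

## 3. Upper bounds.

### 3.1. A sharp estimate of the gap.

No monotonicity is needed here.

**Theorem 3.1** (gap after an update). *For all $\gamma,\eta>0$,*

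$$V(u^\gamma,\gamma+\eta)\le N\,b(u^\gamma)\,\frac{\eta^2}{\gamma+\eta}.\tag{3}$$

*For every $N$, there are a game and a path for which equality holds whenever $\gamma\ge1$.*

*Proof.* Write $u=u^\gamma$, $\gamma'=\gamma+\eta$, and $r=Su-P_KSu$, where $P_K$ is the projection onto $K$. Then $b(u)=\frac12|r|^2$ and $\nabla b(u)=S^*r$. Let $v=(v_i,u_{-i})\in U_{\rm ad}$ and $t=\operatorname{dist}(Sv,K)$. Convexity, (1), and $(r,P_KSv-P_KSu)\le0$ give

$$\mathcal J_i(u)-\mathcal J_i(v)\le\gamma(r,Sv-Su)\le\gamma(|r|t-|r|^2).$$

Hence

$$\mathcal J_i^{\gamma'}(u)-\mathcal J_i^{\gamma'}(v)\le\gamma(|r|t-|r|^2)+\tfrac{\gamma'}2(|r|^2-t^2).$$

The right-hand side is largest at $t=\gamma|r|/\gamma'$, where it equals $b(u)\eta^2/\gamma'$. Summation over $i$ proves (3).

For equality, take $\mathcal J_i=u_i$ on $[-1,1]$, the constraint $\sum_iu_i\ge0$, and $u_i^\gamma=-1/(N\gamma)$. Each player attains the bound by raising $u_i$ by $1/\gamma-1/\gamma'$. ∎

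Equating the right-hand side of (3) with $\delta$ gives rule 2 below. Rule 1 is that of [10], without its machine-precision safeguard.

**Algorithm 1.** Path-following with rule 1 or rule 2.

**Input:** $\gamma=\gamma_0$, $\Gamma$, $\delta$. While $\gamma<\Gamma$, repeat:

1. Compute $u^\gamma$. If $b(u^\gamma)=0$, set $\gamma:=\Gamma$ and stop.
2. Set $\eta_1:=\delta/(Nb(u^\gamma))$ and $\eta_2:=\frac12\eta_1+\sqrt{\frac14\eta_1^2+\gamma\eta_1}$.
3. Set $\gamma:=\gamma+\eta_1$ (rule 1) or $\gamma:=\gamma+\eta_2$ (rule 2).

Let $n_1$ and $n_2$ be the respective numbers of updates. Both schedules are admissible by (3), so $n_*\le\min(n_1,n_2)$. With $X=Nh(\gamma)/\delta$, we have

$$\eta_1/\gamma=X^{-1},\qquad\eta_2/\gamma\ge\max(X^{-1},X^{-1/2}).\tag{4}$$

### 3.2. Strongly monotone games.

*Assumption* 3.2.

1. $(F(u)-F(v),u-v)\ge\mu|u-v|^2$ and $|F(u)-F(v)|\le L|u-v|$ on $U_{\rm ad}$, where $0<\mu\le L$.
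2. $(F(\bar u),\bar u-u^0)\le E$ for some feasible $\bar u$, where $u^0$ solves (1) with $\gamma=0$.

The path is then unique. Item 1 holds in Examples 2.3 and 2.4 of [10] if the control costs are large or the observation operators coincide. Define $s$ and $w_k$ by

$$s:=\frac2\pi\arcsin\frac\mu L\in(0,1],\qquad(1-z)^s=1-\sum_{k\ge1}w_kz^k .$$

Then $w_1=s$, $w_k\ge0$, and $\sum_kw_k=1$. Comparing the coefficients of $z^{M-1}$ after division by $(1-z)^2$ gives

$$\sum_kw_k\min(k,M)=\prod_{l=1}^{M-1}\Big(1+\frac{1-s}l\Big)\le eM^{1-s}.\tag{5}$$

**Lemma 3.3.** *Under Assumption 3.2, every $M$-periodic sequence $(v_j)$ in $U_{\rm ad}$ satisfies*

$$\sum_{j=1}^M\sum_{k\ge1}w_k\,(F(v_j),v_{j+k}-v_j)\le0.$$

*Proof.* Put $(\Lambda v)_j=\sum_kw_k(v_j-v_{j+k})$ and

$$\mathcal E(v):=\sum_j(v_j,(\Lambda v)_j)=\tfrac12\sum_{j,k}w_k|v_j-v_{j+k}|^2 .$$

The map $I-\mu L^{-2}F$ has Lipschitz constant $q=\sqrt{1-\mu^2/L^2}=\cos(s\pi/2)$. Thus $p_j:=v_j-\mu L^{-2}F(v_j)$ satisfies $\mathcal E(p)\le q^2\mathcal E(v)$.

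The discrete Fourier transform diagonalizes $\Lambda$, with multipliers $(1-z)^s$, $z^M=1$. Their arguments lie in $[-s\pi/2,s\pi/2]$, so $q|(1-z)^s|\le\operatorname{Re}(1-z)^s$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$q\sum_j(p_j,(\Lambda v)_j)\le\sqrt{\mathcal E(p)\mathcal E(v)}\le q\,\mathcal E(v).$$

For $q>0$, this gives $\sum_j(v_j-p_j,(\Lambda v)_j)\ge0$, which is the assertion. For $q=0$, the sequence $p$ is constant, and the same conclusion follows from $\sum_j(\Lambda v)_j=0$. ∎

**Lemma 3.4.** *Under Assumption 3.2, $b(u^\gamma)$ is nonincreasing in $\gamma$, and*

$$\sum_{j=0}^{m-1}h(\gamma_0e^j)\le CE\,m^{1-s}\quad\forall m\ge1,$$

*where $C$ depends only on $\kappa:=L/\mu$.*

*Proof.* Adding (2) for two parameters gives $(\gamma-\gamma')(b(u^\gamma)-b(u^{\gamma'}))\le0$, which is the first claim.

Let $M=m+1$, $v_j=u^{\gamma_0e^{j-1}}$ for $j\le m$, and $v_M=\bar u$. Put $c_{jl}=(F(v_j),v_l-v_j)$. By (2) and summation by parts,

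$$c_{jl}\ge0\quad(j\le l),\qquad\sum_{j=1}^mc_{j,j+1}\ge(1-e^{-1})\sum_{j=0}^{m-1}h(\gamma_0e^j).\tag{6}$$

We next bound the remaining $c_{jl}$. Set $\varrho=\sqrt{E/\mu}$. Strong monotonicity and the inequality defining $u^0$ yield $|\bar u-u^0|\le\varrho$ and $(F(u^0),\bar u-u^0)\le E$. Since $c_{jM}\ge0$,

$$\mu|v_j-u^0|^2\le(F(v_j),v_j-u^0)\le(F(v_j),\bar u-u^0)\le L\varrho|v_j-u^0|+E.$$

Therefore $|v_j-u^0|\le2\kappa\varrho$. Using $(F(u^0),v_l-u^0)\ge0$, we obtain

$$-c_{jl}\le(F(v_j),\bar u-v_l)\le L|v_j-u^0|\,|\bar u-v_l|+E\le7\kappa^3E.$$

Now extend $(v_j)$ periodically and apply Lemma 3.3. The terms with $j+k\le M$ are nonnegative. For each $k$, there are $\min(k,M)$ other terms. By (5),

$$s\sum_{j=1}^mc_{j,j+1}\le7e\kappa^3E\,M^{1-s}.$$

Together with (6), this proves the lemma. ∎

**Theorem 3.5** (number of updates). *Let Assumption 3.2 hold, let $\ell\ge1$ and $\delta\le NE$, and set*

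$$R:=\frac{NE}{\delta\,\ell^s}.\tag{7}$$

*Then*

$$n_1\le\frac{C\ell}{\log(1+R^{-1})},\qquad n_2\le\frac{C\ell}{\log(1+R^{-1/2})}.\tag{8}$$

*Moreover, $n_1,n_2\le(1+o(1))\,\ell/\log(1/R)$ as $R\to0$. The constant and the rate of the $o(1)$ term depend only on $L/\mu$.*

*Proof.* Cover $[\gamma_0,\Gamma)$ by the cells $[\gamma_0e^j,\gamma_0e^{j+1})$, $0\le j<\lceil\ell\rceil$. By Lemma 3.4, on the $j$th cell we have $Nh/\delta\le X_j:=eNh(\gamma_0e^j)/\delta$, and $\sum_jX_j\le C\ell R$.

By (4) and $\log(1+y)\ge y/(1+y)$, the cell contains at most $2+X_j$ iterates of either rule, and at most $2+\sqrt{X_j}$ iterates of rule 2. Hence $n_1\le C\ell(1+R)$ and, by the Cauchy–Schwarz inequality, $n_2\le C\ell(1+\sqrt R)$. This proves (8) when $R$ is bounded away from zero.

For small $R$, put $\theta=R\log^2R<1$. The cells with $X_j>\theta$ contain at most $3\theta^{-1}\sum_jX_j\le C\ell/\log^2R$ iterates. Every update from another cell, except possibly the last, increases $\log\gamma$ by at least $\log(1/\theta)$. Thus

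$$n_1,n_2\le1+\frac\ell{\log(1/\theta)}+\frac{C\ell}{\log^2R}.$$

Since $\ell\ge1/R$, the right-hand side is $(1+o(1))\ell/\log(1/R)$. This also completes the proof of (8). ∎

*Remark* 3.6 (reducible games). Suppose that $F=\nabla\Phi$ with $\Phi$ convex, as in [10, section 3.2]. Then $c_{j,j+1}\le\Phi(v_{j+1})-\Phi(v_j)$, and these bounds telescope. Lemma 3.4 and Theorem 3.5 therefore hold with $s=1$, $E=\Phi(\bar u)-\inf_{U_{\rm ad}}\Phi$, and absolute constants, regardless of conditioning.

### 3.3. Finite-dimensional games without monotonicity.

**Theorem 3.7.** *Let $\dim U=d<\infty$. For every path and all fixed $\delta,\gamma_0>0$,*

$$n_1,n_2\le\Big(\frac{d+1}2+o(1)\Big)\frac\ell{\log\ell}\qquad(\ell\to\infty).$$

*Proof.* Let $\gamma_k<\Gamma$ be the iterates of either rule, and put $v_k=u^{\gamma_k}$. Since $h$ is bounded, (4) gives $\gamma_{k+1}\ge(1+c)\gamma_k$. For small $\varepsilon>0$, there is thus an integer $p\le C\log(1/\varepsilon)$ such that $\gamma_kb(v_l)\le\varepsilon/2$ whenever $l\ge k+p$.

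Call $k$ *slow* if $h(\gamma_k)\ge\varepsilon$. For slow $k$, (2) shows that $F(v_k)\ne0$. Put $\mathbf n_k=-F(v_k)/|F(v_k)|$. By (2) and the boundedness of $F$,

$$(\mathbf n_k,v_k-v_l)\ge c\varepsilon\qquad(l\ge k+p).$$

Consequently, the cap

$$Q_k:=\{v_k+x:\ |x|\le1,\ (\mathbf n_k,x)>1-c\varepsilon\}$$

misses the unit ball around each such $v_l$. The caps of the slow indices in one residue class modulo $p$ are therefore disjoint. They lie in a fixed bounded set, and each has volume at least $c\varepsilon^{(d+1)/2}$. Hence there are at most $C\varepsilon^{-(d+1)/2}\log(1/\varepsilon)$ slow indices.

By (4), there are at most $1+\ell/\log(\delta/(N\varepsilon))$ other indices. The choice $\varepsilon=(\ell^{-1}\log^3\ell)^{2/(d+1)}$ gives the assertion. ∎

## 4. Lower bounds.

We regard complex Hilbert spaces as real ones, with inner product $(x,x')=\operatorname{Re}\sum_nx_n\bar x_n'$ or its integral analogue. Multiplication by

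$$\zeta:=Le^{\mathrm i(1-s)\pi/2}$$

is $\mu$-strongly monotone and $L$-Lipschitz. If one player controls $\operatorname{Re}x$ and another controls $\operatorname{Im}x$, it has the form required in Example 2.3, with $\alpha=\operatorname{Re}\zeta=\mu$. For $0<\tau<1$, we use the classical integral

$$I_\tau(t):=\int_0^\infty(1-e^{\mathrm ity})\,y^{-1-\tau}dy=c_\tau(-\mathrm it)^\tau,\qquad c_\tau>0,$$

which gives

$$\operatorname{Re}\big(\zeta I_\tau(t)\big)=Lc_\tau|t|^\tau\sin\big(\tfrac\pi2(s+\tau\operatorname{sgn}t)\big).\tag{9}$$

### 4.1. A Poisson game that is hard for every schedule.

**Theorem 4.1** (lower bound for the gap). *Let $N\ge2$, $0<\mu\le L$, $E,\gamma_0>0$, and $\ell\ge1$. There is an $N$-player Poisson game of the form in Lemma 2.4 that satisfies Assumption 3.2 with these constants, has a Slater point in $C[0,1]$, and obeys*

$$V(u^\gamma,r\gamma)\ge\frac{NE}{96\,\ell^s}\,\frac{(r-1)^2}r\qquad\forall\gamma\in[\gamma_0,\Gamma),\ r>1.\tag{10}$$

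*Proof. Step* 1: *The game.* Let $m=\lceil\ell\rceil$ and $\varepsilon=E/(4m^s)$. There are $\xi_0=0,\xi_1,\dots,\xi_m\in\mathbb C^m$ with

$$(\zeta\xi_j,\xi_l)=4\varepsilon\,\big(j^s-(j-l)_+^s\big).\tag{11}$$

For $s=1$, take a common multiple of the partial sums of the unit vectors. For $s<1$, consider the functions $\xi_j(y)=(1-e^{\mathrm ijy})y^{-(1+s)/2}$ in $L^2(0,\infty)$. They satisfy

$$\int_0^\infty\xi_j\bar\xi_l\,dy=I_s(j)+I_s(-l)-I_s(j-l).$$

By (9), a common multiple satisfies (11). Their complex span embeds isometrically into $\mathbb C^m$.

For $1\le j\le m$, put $x_j=\frac12(\xi_{j-1}+\xi_j)$ and $a_j=2\varepsilon((j-1)^s+j^s)$. Then $(\zeta x_j,\xi_m)=a_j$, and

$$(\zeta x_j,x_l)=a_j-D_{jl},\qquad\text{where }D_{jj}=\varepsilon\text{ and }D_{jl}=0\text{ for }l>j.\tag{12}$$

The control is $u=(x,z)\in\mathbb C^m\times\mathbb R^N$. Player $i$ controls $z_i$. In addition, player 1 controls $\operatorname{Re}x$ and player 2 controls $\operatorname{Im}x$. With $G=\sqrt{\mu\varepsilon}$, define

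$$F(u)=\big(\zeta x,(\mu z_i+G)_i\big),\qquad g_j(u)=a_j-(\zeta x_j,x)-G\sum_iz_i,\qquad\lambda_j=\frac{e^{1-j}}{\gamma_0\varepsilon}.$$

We require $0\le z_i\le2\varepsilon/G$ and bound the real coordinates of $x$ in modulus by $2\max_j|\xi_j|$. Then $u^0=0$, the point $\bar u=(\xi_m,0)$ is feasible, and $(F(\bar u),\bar u)=E$. Thus Assumption 3.2 holds.

*Step* 2: *The path.* Fix $\gamma\in[\gamma_0,\Gamma)$ and put $\theta_j=\gamma\lambda_j\varepsilon$. There is an index $k\le m$ with $1\le\theta_k<e$, and $\theta_j<1$ for $j>k$. We seek $u^\gamma$ in the form

$$x=\sum_j\nu_jx_j,\qquad z_i=\frac Z{NG},\qquad\sigma:=\sum_j\nu_j=1+\frac Z{N\varepsilon}.\tag{13}$$

Under (13), we have $\mu z_i+G=G\sigma$ and, by (12),

$$g_j(u)=\sum_{l\le j}D_{jl}\nu_l-\chi_jZ,\qquad\chi_j:=1+\frac{a_j}{N\varepsilon}\ge1.$$

Hence $F(u)+\gamma\nabla b(u)=0$ provided that

$$\varepsilon\nu_j=\theta_j\Big(\sum_{l\le j}D_{jl}\nu_l-\chi_jZ\Big)_+\quad\forall j.\tag{14}$$

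System (14) is solved by $\nu_j=0$ for $j<k$, $\nu_k=1$, $Z=\varepsilon(1-1/\theta_k)/\chi_k$, and

$$\varepsilon\nu_j=\frac{\theta_j}{1-\theta_j}\Big(\sum_{l<j}D_{jl}\nu_l-\chi_jZ\Big)_+\qquad(j>k).$$

This solution has $0\le Z\le\varepsilon\sigma$, so $\sigma-Z/(N\varepsilon)\ge\sigma/2>0$. Since (14) is positively homogeneous in $(\nu,Z)$, we may rescale the solution to satisfy the last equation in (13). Afterwards $1\le\sigma\le2$ and $0\le z_i\le\varepsilon/G$. The resulting point lies in $U_{\rm ad}$ and equals $u^\gamma$ by uniqueness. In particular, $g_j(u^\gamma)\le0$ for $j<k$.

*Step* 3: *Deviations.* Let player $i$ raise $z_i$ by $t/G$, where $0\le t\le\varepsilon$. Then $\mathcal J_i$ increases by $\sigma t+t^2/(2\varepsilon)$, and every $g_j$ decreases by $t$. The constraints with $j<k$ contribute nothing to the penalty. For the others, we use

$$\tfrac12(g-t)_+^2\le\tfrac12g_+^2-tg_++\tfrac12t^2,\qquad\sum_{j\ge k}\theta_j\le\frac{e^2}{e-1}<5.$$

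Thus $r\gamma b$ decreases by at least $r\sigma t-5rt^2/(2\varepsilon)$, and the player gains at least $(r-1)t-3rt^2/\varepsilon$. For $t=\varepsilon(r-1)/(6r)$, this equals $\varepsilon(r-1)^2/(12r)$. Summing over the players and using $m\le2\ell$ gives (10).

*Step* 4: *The Slater point.* Give player 1 a further variable $z_0\in[0,1]$ with cost $\frac\mu2z_0^2+G_0z_0$, and apply Lemma 2.4. Then subtract $z_0\phi_0$ from the state, where $\phi_0\in C_c^\infty(0,\frac34)$ is nonnegative and positive on $[\frac14,\frac12]$. The objectives are unaffected, since the $K^i$ only read the state on $(\frac34,1)$. At $\bar u$, extended by $z_0=1$, we now have $y<\psi$ on $[0,1]$.

The penalty does not depend on $G_0$, so we can choose $G_0\ge\Gamma\sup_{U_{\rm ad}}|\partial b/\partial z_0|$. For $\gamma\le\Gamma$, the former equilibrium extended by $z_0=0$ then solves (1). Assumption 3.2 is preserved, and the additional variable can only increase $V$. ∎

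**Corollary 4.2** (worst-case complexity). *For the game of Theorem 4.1, every $\delta>0$, and $R$ as in (7),*

$$n_*\ge\frac\ell{2\log(1+10R^{-1/2})},\qquad n_1\ge\frac\ell{\log(1+96R^{-1})}.$$

*Consequently, for $N\geq2$, $\ell\ge1$, and $\delta\le NE$, the suprema over all $N$-player games satisfying Assumption 3.2 obey*

$$\sup n_*\asymp\sup n_2\asymp\frac\ell{\log(1+R^{-1/2})},\qquad\sup n_1\asymp\frac\ell{\log(1+R^{-1})},$$

*with constants depending only on $L/\mu$. If $\Gamma\to\infty$ and all other parameters are fixed, each supremum is asymptotic to*

$$\frac{\pi}{2\arcsin(\mu/L)}\cdot\frac{\log\Gamma}{\log\log\Gamma}.$$

*Proof.* By (10), an admissible step from $\gamma<\Gamma$ to $r\gamma$ satisfies $\sqrt r-1\le(r-1)/\sqrt r\le10R^{-1/2}$. This bounds $n_*$. Comparing (10) with (3) gives $Nh(\gamma)/\delta\ge R/96$, and (4) bounds $n_1$. The rest follows from Theorem 3.5, noting that $\log(1/R)=s\log\ell+O(1)$ in the last regime. ∎

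For $\mu=L$, the game of Theorem 4.1 has a convex potential. Hence Remark 3.6 is sharp as well.

### 4.2. A fixed strongly monotone game.

The preceding game grows with $\Gamma$. We now show that the leading constant cannot be lowered by fixing a game with finitely many controls before $\Gamma$ is chosen.

**Lemma 4.3.** *Consider a game in Example 2.3, a path, and $p>0$. Suppose that for all $\gamma\ge\gamma_0$ we have $h(\gamma)\ge c(1+\log(\gamma/\gamma_0))^{-p}$, and player 1 alone can move from $u^\gamma$ to a feasible point. Then, for every $\delta>0$,*

$$\liminf_{\ell\to\infty}\frac{n_*\log\ell}\ell\ge\frac1p.\tag{15}$$

*Proof.* The objectives are bounded on $U_{\rm ad}$, so $V(u^\gamma,r\gamma)\ge rh(\gamma)-C$. An admissible step from $\gamma<\Gamma$ therefore has $r\le c^{-1}(\delta+C)(1+\ell)^p$. ∎

**Lemma 4.4.** *Let $s<\tau<1$ or $s=\tau=1$, and let $F(x,z)=(\zeta x,\mu z)$. There are $m\geq1$, $T>0$, and a continuous curve $v:[0,T]\to\mathbb C^m\times[1,\infty)$ such that $D(t,t'):=(Fv(t),v(t)-v(t'))$ satisfies*

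$$c|t-t'|^\tau\le\operatorname{sgn}(t-t')\,D(t,t')\le C|t-t'|^\tau .$$

*Proof.* For $s=1$, take $v(t)=(0,1+t)$. Otherwise, write $\Delta=t-t'$. For $q>1$, consider

$$Q(\Delta):=\operatorname{Re}\Big(\zeta\sum_{n\in\mathbb Z}q^{-n\tau}(1-e^{\mathrm iq^n\Delta})\Big).$$

After multiplication by $|\Delta|^{-\tau}\log q$, the series is a Riemann sum of mesh $\log q$ for

$$\int_{\mathbb R}e^{-\tau y}(1-e^{\pm\mathrm ie^y})\,dy=I_\tau(\pm1),$$

where the sign is that of $\Delta$. The integrand is continuous and decays exponentially, so these sums converge uniformly in $\Delta\ne0$ as $q\downarrow1$. By (9), we can fix $q$ and $c_1>0$ with

$$4c_1|\Delta|^\tau\le\operatorname{sgn}(\Delta)\,Q(\Delta)\le C|\Delta|^\tau.\tag{16}$$

Let $Q_+$ be the part of $Q$ with $n\ge0$. Since $|Q-Q_+|\le C|\Delta|$, we can fix $T\le1$ such that $|Q-Q_+|\le c_1|\Delta|^\tau$ for $|\Delta|\le T$.

For $m$ with $q^m\ge2$ and the unit vectors $\mathbf e_0,\dots,\mathbf e_{m-1}$, define

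$$x(t)=\sum_{n\ge0}q^{-n\tau/2}e^{\mathrm iq^nt}\,\mathbf e_{n\bmod m}.$$

This curve is bounded and $\tau/2$-Hölder. Let $\sum'$ run over the pairs $\omega=q^n$, $\omega'=q^{n'}$ with $n,n'\geq0$, $n\ne n'$, and $n\equiv n'\pmod m$. Expanding the inner product gives

$$(\zeta x(t),x(t)-x(t'))=Q_+(\Delta)+\vartheta(t)-\vartheta(t')+\operatorname{Re}\Big(\zeta\sum{}'(\omega\omega')^{-\tau/2}e^{\mathrm i(\omega-\omega')t}\rho_{\omega\omega'}\Big),\tag{17}$$

where

$$\vartheta(t)=\operatorname{Re}\Big(\zeta\sum{}'(\omega\omega')^{-\tau/2}\frac{\omega'}{\omega'-\omega}e^{\mathrm i(\omega-\omega')t}\Big),$$

$$\rho_{\omega\omega'}=1-e^{\mathrm i\omega'\Delta}-\frac{\omega'}{\omega'-\omega}\big(1-e^{\mathrm i(\omega'-\omega)\Delta}\big)=-\mathrm i\omega'\int_0^\Delta e^{\mathrm i\omega'y}(1-e^{-\mathrm i\omega y})\,dy .$$

All series converge absolutely, because $|\omega'/(\omega'-\omega)|\le2$. The first expression for $\rho_{\omega\omega'}$ bounds its modulus by $6$. The integral bounds it by $\omega'|\Delta|\min(2,\omega|\Delta|)$ and, after an integration by parts, by $2\omega|\Delta|$. Together,

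$$|\rho_{\omega\omega'}|\le6\min(1,\omega|\Delta|)\min(1,\omega'|\Delta|).$$

Put $y_n=|\log(q^n|\Delta|)|$. For the pairs in $\sum'$, we have $y_n+y_{n'}\ge m\log q$. The modulus of the last term in (17) is therefore at most

$$6L|\Delta|^\tau\sum{}'e^{-\tau(y_n+y_{n'})/2}\le6L|\Delta|^\tau q^{-m\tau/4}\Big(\sum_{n\in\mathbb Z}e^{-\tau y_n/4}\Big)^2 .$$

The final sum is bounded independently of $\Delta$ and $m$. Fix $m$ so large that the whole expression is at most $c_1|\Delta|^\tau$.

By (17), the bounded function $\vartheta$ is $\tau/2$-Hölder on $[0,T]$. Set $z(t)=\sqrt{G-2\vartheta(t)/\mu}$ and $v=(x,z)$. Then

$$\mu z(t)(z(t)-z(t'))=-\vartheta(t)+\vartheta(t')+\tfrac\mu2(z(t)-z(t'))^2 .$$

For large $G$, we have $z\ge1$, and the last term is at most $c_1|\Delta|^\tau$. Adding (17) gives $|D(t,t')-Q(\Delta)|\le3c_1|\Delta|^\tau$. The assertion follows from (16). ∎

**Theorem 4.5.** *Let $0<\mu\le L$, $\gamma_0>0$, and $p>s$. There is a strictly feasible two-player game in Example 2.3, with countably many constraints, that is $\mu$-strongly monotone and $L$-Lipschitz and satisfies (15) for every $\delta>0$.*

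*Proof.* Apply Lemma 4.4 with some $\tau<p$. Let player 1 control $(\operatorname{Re}x,z)$ and player 2 control $\operatorname{Im}x$. Choose $t_j=c\sum_{l\le j}l^{-p/\tau}$ with $c$ so small that all $t_j\le T$. Put $v_j=v(t_j)$ and $D_{jl}=D(t_j,t_l)$. Then

$$D_{jl}\ge cj^{-p}\quad(l<j),\qquad-C(l-j)j^{-p}\le D_{jl}\le0\quad(l\ge j).\tag{18}$$

Define $g_j(u)=(Fv_j,v_j-u)$ and $\lambda_j=e^{1-j}/\gamma_0$. The point $v(T)$ satisfies all constraints.

By strong monotonicity, $Fu+\gamma\nabla b(u)=0$ has a unique solution in $U$. As in (2), it satisfies $(Fu,v(T)-u)\ge0$, whence $|u|\le(L/\mu)|v(T)|$. Choose a box containing this ball, so that $u=u^\gamma$. Since $\partial g_j/\partial z\le-\mu$, we can also arrange that raising $z$ to its upper bound gives $g_j\le-1$ for all $j$. This provides strict feasibility and the deviation required in Lemma 4.3.

It remains to bound $h$. Put $\nu_j=\gamma\lambda_jg_j(u^\gamma)_+$ and $\sigma=\sum_j\nu_j$. Since $F$ is linear and invertible, $u^\gamma=\sum_j\nu_jv_j$, and so

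$$g_j(u^\gamma)=\mu|v_j|^2(1-\sigma)+\sum_lD_{jl}\nu_l .$$

Evaluating this at the first index with $\nu_j>0$, if there is one, shows that $\sigma\le1$.

For $\gamma\geq\gamma_0$, let $k$ be the largest index with $\gamma\lambda_k\ge k^p$. Then $k\le1+\log(\gamma/\gamma_0)$ and $\gamma\lambda_k\le e(k+1)^p$. By (18) and $|v_k|\ge1$,

$$\nu_k\ge k^pg_k(u^\gamma)\ge c\Big(1-\sum_{l\ge k}\nu_l\Big)-C\sum_{l>k}(l-k)\nu_l .$$

Thus $\sum_{l\ge k}(1+l-k)\nu_l\ge c$. Since $2h(\gamma)=\sum_l\nu_l^2/(\gamma\lambda_l)$, the Cauchy–Schwarz inequality gives

$$c^2\le2h(\gamma)\sum_{l\ge k}(1+l-k)^2\gamma\lambda_l\le C\,h(\gamma)(k+1)^p .$$

Lemma 4.3 now applies. ∎

### 4.3. A fixed game without monotonicity.

**Theorem 4.6.** *For every $d\ge2$ and $\gamma_0>0$, there are a strictly feasible game in Example 2.3 with $d$ scalar players and a path such that, for every $\delta>0$, each of $n_*,n_1,n_2$ is asymptotic to*

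$$\frac{d+1}2\cdot\frac{\log\Gamma}{\log\log\Gamma}\qquad(\Gamma\to\infty).$$

*Proof.* Let $\mathbf 1=(1,\dots,1)\in\mathbb R^d$ and $Fu=-u+\frac{d+1}d(\mathbf 1,u)\mathbf 1$. This has the form of Example 2.3 with $\alpha=1/d$. For $x\perp\mathbf 1$ with $|x|\le1$, put $v(x)=x+d^{-1}\sqrt{1+|x|^2}\,\mathbf 1$. Every coordinate of $Fv(x)=-x+\sqrt{1+|x|^2}\,\mathbf 1$ is at least $\sqrt2-1$. Moreover,

$$(Fv(x),v(x'))=1+\tfrac12|x-x'|^2-\tfrac12\Big(\sqrt{1+|x|^2}-\sqrt{1+|x'|^2}\Big)^2\ge1+\tfrac14|x-x'|^2,\tag{19}$$

with equality for $x=x'$.

Fix disjoint closed balls $B_0,B_1$ inside the unit ball of $\mathbf 1^\perp$. For $m\ge3$, let *layer* $m$ be a maximal $m^{-1/2}$-separated subset of $B_{m\bmod2}$. It has at least $cm^{(d-1)/2}$ points. Enumerate the points layer by layer as $x_1,x_2,\dots$, and let $m(j)$ be the layer of index $j$. Set

$$r_m=2-\frac1{\log m},\qquad\varepsilon_m=\frac1{m\log^2m},$$

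so that $r_{m+1}-r_m\le\varepsilon_m\le r_m-r_{m-1}$. With $v_j=v(x_j)$, define

$$g_j(u)=r_{m(j)}-(Fv_j,u),\qquad\lambda_j=e^{-j}.$$

For large $\gamma$, let $k$ be the largest index with $\gamma\lambda_k\varepsilon_{m(k)}\ge4$. Write $m=m(k)$ and $\theta=\gamma\lambda_k$. Then $m\to\infty$ as $\gamma\to\infty$, and

$$4/\varepsilon_m\le\theta\le C/\varepsilon_m,\qquad cm^{(d+1)/2}\le k\le\log\gamma.\tag{20}$$

At $u^\circ:=\frac\theta{1+\theta}r_mv_k$, we have $g_k(u^\circ)=r_m/(1+\theta)\in[c\varepsilon_m,\varepsilon_m/2]$. By (19), every constraint in an earlier layer satisfies $g_j(u^\circ)\le-\varepsilon_m/2$. For large $m$, the other constraints in layers $m$ and $m+1$ satisfy

$$g_j(u^\circ)\le\tfrac32\varepsilon_m-\frac1{4m}\le-\tfrac12\varepsilon_m .$$

The later layers contribute

$$\rho(u):=\gamma\sum_{m(j)\ge m+2}\lambda_j\,g_j(u)_+\,v_j .$$

All of layer $m+1$ lies between $k$ and these indices. Hence $|\rho(u)|\le C\theta e^{-c\sqrt m}=o(\varepsilon_m)$ on the unit ball around $u^\circ$. By Brouwer's theorem, the map

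$$u\mapsto u^\circ+\rho(u)-\frac\theta{1+\theta}(Fv_k,\rho(u))\,v_k$$

has a fixed point $u$ with $|u-u^\circ|=o(\varepsilon_m)$. At this point, $g_k(u)=(r_m-(Fv_k,\rho(u)))/(1+\theta)$, and so $u=\theta g_k(u)v_k+\rho(u)$. Furthermore, $g_k(u)\ge c\varepsilon_m$, while all other $g_j(u)$ with $m(j)\le m+1$ are negative. It follows that $u=\gamma\sum_j\lambda_jg_j(u)_+v_j$, i.e.,

$$Fu+\gamma\nabla b(u)=0.$$

These points are bounded uniformly in $\gamma$. Choose a box that contains them and is so large that raising $u_1$ to its upper bound gives $g_j\le-1$ for all $j$. By (1), we may select $u^\gamma=u$. By (20), for every $p>2/(d+1)$,

$$h(\gamma)\ge\tfrac12\theta\,g_k(u)^2\ge c\varepsilon_m\ge c_p(\log\gamma)^{-p}.$$

Multiplying all weights by one constant rescales $\gamma$, so we can make the construction valid for all $\gamma\ge\gamma_0$. For smaller $\gamma$, select any equilibrium. Lemma 4.3 gives the lower bound, and Theorem 3.7 gives the matching upper bound. ∎

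The theorem concerns the path just constructed. Other selections of equilibria in the same game may need fewer updates.

*Remark* 4.7 (the role of the Slater condition). Consider a fixed Poisson game of the form in Lemma 2.4 with a Slater point in $C[0,1]$. Then $\gamma\|(y^\gamma-\psi)_+\|_{L^1}$ is bounded by [10, Lemma 4.3], and the functions $y^\gamma-\psi$ are uniformly Lipschitz. As in [9], this gives $\|(y^\gamma-\psi)_+\|_\infty\le C\gamma^{-1/2}$, and hence $h(\gamma)\le C\gamma^{-1/2}$. By (4), both rules then need only $O(\log\log\Gamma)$ updates, with constants that depend on the game.

The dependence of the game on $\Gamma$ in Theorem 4.1 is therefore unavoidable. That theorem shows, in turn, that the onset of this faster regime cannot be bounded in terms of $N$, $\mu$, $L$, $E$, and $\delta$. The fixed games of Theorems 4.5 and 4.6 satisfy all assumptions of [10] in the form of Remark 2.5, whereas their Poisson realizations have no Slater point in $C[0,1]$.
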